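# Convergence Rates for Slice Matching from Finite-Entropy Sources to Anisotropic Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove convergence rates for the slice-matching scheme when the source is any distribution of finite relative entropy and the Gaussian target need not be isotropic. The rates of Thurin, Boyer and Nadjahi (2026) require a Gaussian source and an isotropic target. For steps $(k+1)^{-\alpha}$ with $1/2\le\alpha<1$, we show that the expected Sliced-Wasserstein loss of the last iterate is $o(k^{-(1-\alpha)})$. With Haar bases, this holds for every covariance in the plane and for an explicit set of covariances in higher dimension. With an explicit tilted law of bases, it holds for every covariance in every dimension. With Haar bases and no restriction on the covariance, the rate holds pathwise with positive probability for $\alpha>1/2$, and it can fail only if the relative entropy is unbounded. The proofs combine an exact entropy balance with a Łojasiewicz-type inequality that requires no density bounds.

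## 1. Introduction

Generative modeling, density estimation and color transfer all call for a map that carries one probability distribution onto another. Optimal transport provides such a map, but it is costly outside dimension one.

**Iterative approaches and slice-matching maps.** The Iterative Distribution Transfer algorithm of Pitié et al. (2007) uses only one-dimensional transport. It draws a random orthonormal basis, matches the marginals along that basis, and repeats. Li et al. (2023) allow step sizes $\gamma_k$ and identify the resulting *slice-matching scheme* with stochastic gradient descent on $\mathscr F=\frac d2SW_2^2(\cdot,\mu)$, where $\mu$ is the target.

**Rates between Gaussians.** Thurin, Boyer and Nadjahi (2026, Theorem 1) consider $\sigma_0=\mathcal N(0,\Sigma)$, $\mu=\mathcal N(0,\mathbf I_d)$ and $\gamma_k=(k+1)^{-\alpha}$. They obtain

$$
\mathbb E\mathscr F(\sigma_k)\lesssim k^{-(1-\alpha-\epsilon)}\quad(0<\alpha<2/3),\qquad \mathbb E\mathscr F(\sigma_k)\lesssim k^{-(2\alpha-1)}\quad(2/3<\alpha<1). \tag{1}
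$$

Their analysis tracks covariance matrices and relies on the updates being linear. They leave general Gaussian targets and non-elliptic distributions open.

**Related works.** For the *standard* Gaussian target, relative entropy is a classical Lyapunov function (Chen and Gopinath, 2000; Pitié et al., 2007; Bonnotte, 2013). Cozzi and Santambrogio (2025) use it to prove an $O(1/t)$ rate for the continuous-time flow from any finite-entropy source. This is the closest earlier result, and our upper bound in the isotropic case is its discrete counterpart. Draxler et al. (2023) study unit steps for Gaussian inputs. Ito and Dong (2026) treat the flow between two Gaussians under a lower bound on the evolving covariance.

There are known obstacles to global convergence. The loss has singular spurious critical points, even for Gaussian targets (Vauthier et al., 2025; Díaz Martín and Murphy, 2026). Choi and Seo (2026) construct a smooth non-Gaussian planar target that the flow fails to reach from a smooth finite-entropy source. The Riesz energy used in our planar argument also appears in Vauthier's (2026) study of local minimizers.

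**Contributions.** We relax both hypotheses of (1) at once. We know of no earlier published rate for this scheme with a non-elliptic source and an anisotropic Gaussian target.

The first ingredient is an exact formula for the change of relative entropy in one step. It expresses the effect of anisotropy as a derivative of the one-dimensional cost with respect to the direction. After averaging, the harmful part is at most a constant times $\mathscr F$. The second ingredient shows that this part is absorbed by the entropy dissipation and the squared gradient together. This is true globally in the plane, and on a sublevel set of $\mathscr F$ in every dimension. We also construct a law of bases under which the harmful part disappears.

**Structure.** Section 2 sets up the scheme and Section 3 states the entropy balance. Section 4 gives the main results and the steps leading to them. Section 5 lists what remains open. The longer proofs are in the appendices.

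**Notation.** Throughout, $d\ge2$ and $\mu=\mathcal N(0,\Lambda)$, where $\Lambda\succ0$ has extreme eigenvalues $\lambda_{\min},\lambda_{\max}$. We write $\mathscr H(\sigma)=\mathrm{KL}(\sigma|\mu)$. If $\mathscr H(\sigma)<\infty$, then $\sigma$ belongs to the set $\mathcal P_{2,ac}$ of absolutely continuous laws with a finite second moment. The uniform law on $\mathbb S^{d-1}$ is $\mathcal U$, and $\|\cdot\|_\sigma$ is the $L^2(\sigma)$ norm. The variable $Z$ is standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. The symbols $\mathbb E,\mathbb P$ refer to the random bases, and $\mathrm E,\Pr$ to a particle.

## 2. Background on the Slice-Matching Scheme

**One-dimensional transport.** Let $X\sim\sigma$ have a finite second moment. For $\theta\ne0$, let $\sigma^\theta$ be the law of $\theta\cdot X$ and $F_\theta$ its distribution function. Set

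$$
m_\theta=\sqrt{\theta\cdot\Lambda\theta},\qquad S_\theta=m_\theta^{-1}F_\theta^{-1}\circ\Phi,\qquad w(\theta)=W_2^2(\sigma^\theta,\mu^\theta)=m_\theta^2\,\mathrm E(S_\theta(Z)-Z)^2 .
$$

If $\sigma^\theta$ is atomless, the optimal map to $\mu^\theta$ is $t_\theta=m_\theta\Phi^{-1}\circ F_\theta$. Then $Z_\theta=t_\theta(\theta\cdot X)/m_\theta$ is standard normal and $\theta\cdot X=m_\theta S_\theta(Z_\theta)$ almost surely. Write $\mathrm dS_\theta=S_\theta'\,\mathrm dz+\mathrm dS_\theta^s$ for the Lebesgue decomposition. We use three elementary facts.

- **(F1)** By Fubini's theorem, $\mathrm E[ZS_\theta(Z)]=\int\varphi\,\mathrm dS_\theta\ge\mathrm ES_\theta'(Z)$.
- **(F2)** The law $\sigma^\theta$ has a density $\rho_\theta$ if and only if $S'_\theta>0$ a.e. In that case $t_\theta'(\theta\cdot X)=1/S'_\theta(Z_\theta)$ and $t_\theta'=m_\theta\rho_\theta/\varphi(t_\theta/m_\theta)\ge m_\theta\rho_\theta$, $\sigma^\theta$-a.e.
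- **(F3)** Suppose $X_n\to X$ in $L^2$, $\theta_n\to\theta$, and the projections involved are atomless. Their distribution functions converge uniformly, so $Z^{(n)}_{\theta_n}\to Z_\theta$ in probability. These variables all have the same law, so $f(Z^{(n)}_{\theta_n})\to f(Z_\theta)$ in $L^2$ for every $f\in L^2(\varphi)$.

**Slice-matching maps and scheme.** For an orthonormal basis $P=[\theta_1,\dots,\theta_d]$, let $T_{\sigma,P}(x)=\sum_it_{\theta_i}(\theta_i\cdot x)\theta_i$. Given steps $\gamma_k\in(0,1]$ and i.i.d. bases $P_k$ with law $\Pi$, the iterates are

$$
\sigma_{k+1}=\big((1-\gamma_k)\mathrm{Id}+\gamma_kT_{\sigma_k,P_{k+1}}\big)_\sharp\sigma_k. \tag{2}
$$

Let $\mathcal A_k$ be generated by $P_1,\dots,P_k$, and put $\Gamma_k=\sum_{j<k}\gamma_j$ and $\Theta=\exp(\sum_j\gamma_j^2)$. The Robbins–Monro conditions are $\Gamma_k\to\infty$ and $\Theta<\infty$.

**Stochastic gradient perspective.** Define

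$$
\mathscr F_\Pi(\sigma)=\mathbb E_{P\sim\Pi}\,\tfrac12\textstyle\sum_iw(\theta_i),\qquad g_P=\mathrm{Id}-T_{\sigma,P},\qquad\nabla\mathscr F_\Pi(\sigma)=\mathbb E_{P\sim\Pi}\,g_P .
$$

For the Haar law we drop the subscript. Thus $\mathscr F=\frac d2\int w\,\mathrm d\mathcal U$ and $\nabla\mathscr F(\sigma)=\mathrm{Id}-\overline T_\sigma$, where $\overline T_\sigma(x)=d\int t_\theta(\theta\cdot x)\,\theta\,\mathrm d\mathcal U$.

**Lemma 1** (descent; Li et al., 2023, for the Haar law).

$$
\mathbb E[\mathscr F_\Pi(\sigma_{k+1})\mid\mathcal A_k]\le(1+\gamma_k^2)\mathscr F_\Pi(\sigma_k)-\gamma_k\|\nabla\mathscr F_\Pi(\sigma_k)\|_{\sigma_k}^2 .
$$

*Proof.* Along a second basis $P'$, the vector $T_{\sigma,P'}(X)$ has the marginals of $\mu$. After a step along $P$, the loss along $P'$ is therefore at most $\frac12\|g_{P'}-\gamma g_P\|_\sigma^2$. Average over independent $P,P'$ and use $\|g_P\|_\sigma^2=\sum_iw(\theta_i)$. ∎

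We also use the theorem of Robbins and Siegmund (1971). Suppose nonnegative adapted sequences satisfy $\mathbb E[U_{k+1}|\mathcal A_k]\le(1+\beta_k)U_k+x_k-y_k$. Then, almost surely on $\{\sum(\beta_k+x_k)<\infty\}$, the sequence $U_k$ has a finite limit and $\sum y_k<\infty$.

## 3. Preliminary Analysis: An Exact Entropy Balance

For $\gamma\in(0,1]$ and $s\ge0$, let

$$
c_\gamma(s)=\gamma^{-1}\log(1-\gamma+\gamma/s)+s-1 .
$$

This function is convex in $s$. As $\gamma$ decreases from $1$ to $0$, it increases from $s-1-\log s\ge0$ to $s-2+1/s$. Define the nonnegative dissipations

$$
D_\gamma(\theta)=\mathrm E\,c_\gamma(S_\theta'(Z))+\int\varphi\,\mathrm dS_\theta^s,\qquad\mathscr D_\gamma(\sigma)=d\int D_\gamma(\theta)\,\mathrm d\mathcal U(\theta).
$$

**Proposition 1** (entropy balance). *Let $\mathscr H(\sigma)<\infty$. Then $w$ is $C^1$ and $2$-homogeneous on $\mathbb R^d\setminus\{0\}$. Let $\theta_1,\dots,\theta_r$ be orthonormal, $g(x)=\sum_{i\le r}(\theta_i\cdot x-t_{\theta_i}(\theta_i\cdot x))\theta_i$, and $\sigma'=(\mathrm{Id}-\gamma g)_\sharp\sigma$. Then $\mathscr H(\sigma')<\infty$ and*

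$$
\mathscr H(\sigma')-\mathscr H(\sigma)=-\gamma\sum_{i\le r}\Big(D_\gamma(\theta_i)+\tfrac12\Lambda^{-1}\theta_i\cdot\nabla w(\theta_i)\Big)+\frac{\gamma^2}2\|\Lambda^{-1/2}g\|_\sigma^2. \tag{3}
$$

For $\Lambda=\mathbf I_d$, Euler's identity makes the term containing $\nabla w$ equal to $w(\theta_i)$, and $\mathscr H$ decreases along every trajectory. In general this term has no sign, but it can be integrated by parts in $\theta$.

**Corollary 1.** *Let $\delta_\Lambda=(d+2)/\lambda_{\max}-\operatorname{Tr}\Lambda^{-1}$. For Haar bases,*

$$
\mathbb E[\mathscr H(\sigma_{k+1})\mid\mathcal A_k]\le\mathscr H(\sigma_k)-\gamma_k\mathscr D_{\gamma_k}(\sigma_k)-\gamma_k\Big(\delta_\Lambda-\frac{\gamma_k}{\lambda_{\min}}\Big)\mathscr F(\sigma_k). \tag{4}
$$

Both statements are proved in Appendix A.

## 4. Convergence Analysis for Finite-Entropy Sources

### 4.1 Main results

In this section the only assumption on the source is $\mathscr H(\sigma_0)<\infty$.

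**Theorem 1.** *Let $\gamma_k=(k+1)^{-\alpha}$ with $0<\alpha<1$. Assume one of the following.*

- *(a) The bases are Haar, $d=2$, and $\Lambda$ is arbitrary.*
- *(b) The bases are Haar, $d$ is arbitrary, and $\lambda_{\max}\operatorname{Tr}\Lambda^{-1}<d+2$.*
- *(c) Both $d$ and $\Lambda$ are arbitrary, and the bases have the law $\Pi_\Lambda$ of Section 4.4.*

*Then $\sum_k\gamma_k\mathbb E\mathscr F(\sigma_k)<\infty$, and*

$$
\mathbb E\mathscr F(\sigma_k)=o\big(k^{-\min(\alpha,1-\alpha)}\big),\qquad\min_{j\le k}\mathbb E\mathscr F(\sigma_j)=o\big(k^{-(1-\alpha)}\big).
$$

*If $\alpha>1/2$, then also $\mathscr F(\sigma_k)=o(k^{-(1-\alpha)})$ almost surely.*

The next result covers Haar bases with no restriction on $d$ or $\Lambda$.

**Theorem 2.** *For every $\Lambda\succ0$ there is $\varepsilon_\Lambda>0$, independent of the source and the steps, with the following property. For Haar bases and Robbins–Monro steps, almost surely exactly one of these events occurs:*

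- *(i) $\mathscr F(\sigma_k)=o(1/\Gamma_k)$, and $\mathscr H(\sigma_k)$ has a finite limit;*
- *(ii) $\lim_k\mathscr F(\sigma_k)\ge\varepsilon_\Lambda$, and $\sup_k\mathscr H(\sigma_k)=\infty$.*

*For every source, event (i) has positive probability. This probability is also at least $1-\Theta\mathscr F(\sigma_0)/\varepsilon_\Lambda$.*

In two settings the constants are explicit and unit steps are allowed throughout. The first also shows that $1/\Gamma_k$ is, up to a logarithm, the best order for a bound proportional to the initial entropy.

**Proposition 2.** *Let $(\gamma_k)\subset(0,1]$ be arbitrary.*

*(i) For $\Lambda=\mathbf I_d$ and Haar bases, $\sum_k\gamma_k\mathbb E\mathscr F(\sigma_k)\le\mathscr H(\sigma_0)$. Whenever $\Gamma_k\ge1$,*

$$
\frac1{4(d+2)\,\Gamma_k\log_2(8\Gamma_k)}\le\sup_{0<\mathscr H(\sigma_0)<\infty}\frac{\mathbb E\mathscr F(\sigma_k)}{\mathscr H(\sigma_0)}\le\frac\Theta{\Gamma_k}.
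$$

*(ii) For any $\Lambda$, the scheme that updates along one direction per step, drawn from the law $\xi_\Lambda$ of Section 4.4, satisfies $\sum_k\gamma_k\,\mathbb E\,SW_2^2(\sigma_k,\mu)\le2\lambda_{\max}\mathscr H(\sigma_0)$.*

**Remark** (recovering (1)). Suppose $\Lambda=\mathbf I_d$ and $\sigma_0=\mathcal N(0,\Sigma)$, so that $\sigma_k=\mathcal N(0,\Sigma_k)$. Since $\mathscr H$ decreases pathwise, the spectrum of $\Sigma_k$ stays in a fixed compact subset of $(0,\infty)$. There both $\mathscr F$ and $\mathscr H$ are comparable to $\|\Sigma_k-\mathbf I_d\|_F^2$. Hence (4) gives $\mathbb E\mathscr F(\sigma_k)\le Ce^{-c\Gamma_k}$, which implies both bounds in (1).

The theorems are proved in Appendix C from the following three steps.

### 4.2 Step 1: From summability to rates

**Lemma 2.** *Let $F_k=\mathscr F_\Pi(\sigma_k)$ and $f_k=\mathbb EF_k$.*

*(i) If $\gamma_k=(k+1)^{-\alpha}$ with $0<\alpha<1$ and $\sum\gamma_kf_k<\infty$, then $f_k=o(k^{-\min(\alpha,1-\alpha)})$ and $\min_{j\le k}f_j=o(k^{-(1-\alpha)})$.*

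*(ii) For Robbins–Monro steps, $\Gamma_kF_k\to0$ almost surely on $\{\sum\gamma_kF_k<\infty\}$.*

*Proof.* (i) The sums $\sum_{j\ge k/2}\gamma_jf_j$ tend to $0$, which gives the second claim. Let $n_k=\lfloor\min(k/2,k^{2\alpha})\rfloor$. For $k-n_k\le j\le k$ we have $\sum_{i=j}^{k-1}\gamma_i^2\le4$, so $f_k\le e^4f_j$ by Lemma 1. Therefore $(n_k+1)\gamma_kf_k\to0$.

(ii) Lemma 1 gives $\mathbb E[\Gamma_{k+1}F_{k+1}|\mathcal A_k]\le(1+\gamma_k^2)\Gamma_kF_k+2\gamma_kF_k$. By Robbins–Siegmund, $\Gamma_kF_k$ converges on the stated event. The limit is $0$ because $\sum_{k\ge1}\gamma_k/\Gamma_k=\infty$. ∎

### 4.3 Step 2: Static inequalities without density bounds

When $\delta_\Lambda<0$, the last term of (4) has the wrong sign. We absorb it with the following inequality.

**Proposition 3.** *Fix $K>0$ and consider*

$$
K\mathscr F(\sigma)\le\mathscr D_{\bar\gamma}(\sigma)+B\,\|\nabla\mathscr F(\sigma)\|_\sigma^2. \tag{5}
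$$

*(i) There are $\varepsilon,B>0$ such that (5) holds with $\bar\gamma=1$ for all $\sigma\in\mathcal P_{2,ac}$ with $\mathscr F(\sigma)\le\varepsilon$.*

*(ii) For each $R$ there is $B$ such that (5) holds with $\bar\gamma=1$ whenever $\mathscr H(\sigma)\le R$.*

*(iii) If $d=2$, there are $\bar\gamma\in(0,1]$ and $B$ such that (5) holds on all of $\mathcal P_{2,ac}$.*

The proof is in Appendix B. Near the target, the dissipation controls the high Hermite modes of $S_\theta-\mathrm{Id}$, while the gradient controls the low modes and the far tails. Away from the target, we show that a spurious critical point with absolutely continuous projections must charge a Lipschitz hypersurface. In the plane, bounded dissipation rules this out.

### 4.4 Step 3: Tilting the law of the directions

Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $\Lambda$ and let $\beta=\lambda_{\min}/(d\lambda_{\max})$. Draw independent angles $\phi_2,\dots,\phi_d\in[0,2\pi)$ with density proportional to $|\sin\phi\cos\phi|^{\beta-1}$. Set $v_1=e_1$ and, for $2\le j\le d$,

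$$
v_j=\cos\phi_j\,v_{j-1}+\sin\phi_j\,e_j,\qquad\theta_{j-1}=-\sin\phi_j\,v_{j-1}+\cos\phi_j\,e_j .
$$

With $\theta_d=v_d$, the vectors $\theta_1,\dots,\theta_d$ form an orthonormal basis. We call its law $\Pi_\Lambda$. The update (2) itself is unchanged.

**Proposition 4.** *For $\Pi=\Pi_\Lambda$ there is $c=c(\Lambda)>0$ with $\mathscr F_\Pi\ge c\mathscr F$, and*

$$
\mathbb E[\mathscr H(\sigma_{k+1})\mid\mathcal A_k]\le\mathscr H(\sigma_k)-\gamma_k\Big(\frac1{\lambda_{\max}}-\frac{\gamma_k}{\lambda_{\min}}\Big)\mathscr F_\Pi(\sigma_k). \tag{6}
$$

Besides proving case (c), this proposition supplies the trajectories behind the positive probability in Theorem 2.

For single directions, put $\theta(\tau)=\exp(-\tau\Lambda^{-1})\theta$ and define

$$
\int f\,\mathrm d\xi_\Lambda=\frac1{\mathcal Z}\int\!\!\int_0^\infty|\theta(\tau)|\,f\Big(\frac{\theta(\tau)}{|\theta(\tau)|}\Big)\,\mathrm d\tau\,\mathrm d\mathcal U(\theta).
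$$

The normalizing constant satisfies $\mathcal Z\le\lambda_{\max}$. For an isotropic target, $\xi_\Lambda=\mathcal U$.

## 5. Conclusion and Perspectives

An entropy balance can replace the spectral control behind (1), and it gives rates for non-elliptic sources and anisotropic targets. Three limitations remain.

- For Haar bases with $d\ge3$ and $\delta_\Lambda\le0$, we have not shown that event (ii) of Theorem 2 has probability zero.
- For $\alpha<1/2$ and a general source, our last-iterate rate is slower than our best-iterate rate.
- Proposition 3 is proved by compactness, so $\varepsilon_\Lambda$ and the constants in case (a) are not explicit.

## Appendix A. Proofs of Section 3

### A.1 Proof of Proposition 1

**The gradient of $w$.** Let $J(\eta,\theta)=\mathrm E(\eta\cdot X-m_\eta Z_\theta)^2$. Then $w(\eta)\le J(\eta,\theta)$, with equality if $\eta=\theta$. Hence

$$
J(\eta,\eta)-J(\theta,\eta)\le w(\eta)-w(\theta)\le J(\eta,\theta)-J(\theta,\theta).
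$$

By (F3), the gradient of $J$ in its first argument is jointly continuous. So $w$ is $C^1$, with

$$
\tfrac12\nabla w(\theta)=\mathrm E\big[(\theta\cdot X-m_\theta Z_\theta)(X-Z_\theta\Lambda\theta/m_\theta)\big].
$$

Homogeneity is clear. Put $\ell_\theta=\mathrm E[ZS_\theta(Z)]$. For $|\theta|=1$ we obtain

$$
\mathrm E\big[(\theta\cdot X-m_\theta Z_\theta)\,\Lambda^{-1}\theta\cdot X\big]=\tfrac12\Lambda^{-1}\theta\cdot\nabla w(\theta)+\ell_\theta-1. \tag{7}
$$

**Change of variables.** Complete the $\theta_i$ to a basis. The update acts on coordinate $i\le r$ by $\psi_i=(1-\gamma)\mathrm{Id}+\gamma t_{\theta_i}$. This map is nondecreasing and locally absolutely continuous on $\{0<F_{\theta_i}<1\}$. It is injective on the set where it has a positive derivative, and that set has full $\sigma^{\theta_i}$-measure. So $X'=X-\gamma g(X)$ has a density, and

$$
\sigma'(X')=\sigma(X)\Big/\prod_i\psi_i'(\theta_i\cdot X).
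$$

Concavity of the logarithm gives $\log\psi_i'(\theta_i\cdot X)\ge-S'_{\theta_i}(Z_{\theta_i})$, which is integrable by (F1). Also, $\log\sigma(X)$ is integrable, and $\mathrm E\log\sigma'(X')>-\infty$ because $\sigma'$ has a finite second moment. Hence each $\log\psi_i'$ is integrable and $\mathscr H(\sigma')<\infty$. Therefore

$$
\mathscr H(\sigma')-\mathscr H(\sigma)=-\sum_i\mathrm E\log\psi_i'-\gamma\,\mathrm E[\Lambda^{-1}X\cdot g(X)]+\frac{\gamma^2}2\|\Lambda^{-1/2}g\|_\sigma^2 .
$$

By (F1) and (F2), $\mathrm E\log\psi_i'=\gamma(D_\gamma(\theta_i)+1-\ell_{\theta_i})$. Inserting this and (7) gives (3). ∎

### A.2 Proof of Corollary 1

For $G\sim\mathcal N(0,\mathbf I_d)$, integration by parts gives

$$
\mathrm E[\Lambda^{-1}G\cdot\nabla w(G)]=\mathrm E[(G\cdot\Lambda^{-1}G-\operatorname{Tr}\Lambda^{-1})\,w(G)].
$$

By homogeneity, $\mathrm E|G|^2=d$ and $\mathrm E|G|^4=d(d+2)$, this becomes

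$$
\int\Lambda^{-1}\theta\cdot\nabla w\,\mathrm d\mathcal U=\int\big((d+2)\,\theta\cdot\Lambda^{-1}\theta-\operatorname{Tr}\Lambda^{-1}\big)w\,\mathrm d\mathcal U\ge\delta_\Lambda\int w\,\mathrm d\mathcal U .
$$

Average (3) and use $\|\Lambda^{-1/2}g_P\|_\sigma^2\le\lambda_{\min}^{-1}\sum_iw(\theta_i)$. ∎

## Appendix B. Proof of Proposition 3: The Static Inequalities

### B.1 Near the target

We use a compactness–uniqueness argument. If (i) fails, there is a sequence $\sigma_n\in\mathcal P_{2,ac}$ with

$$
0<\mathscr F(\sigma_n)\to0,\qquad\mathscr D_1(\sigma_n)\le K\mathscr F(\sigma_n),\qquad\|\nabla\mathscr F(\sigma_n)\|_{\sigma_n}^2=o(\mathscr F(\sigma_n)).
$$

We omit the index $n$. Limits refer to $n\to\infty$, and constants do not depend on $n$. Norms and inner products without subscript are those of $L^2(\varphi)$.

**Normalization.** In this subsection $X$ is such that $\Lambda^{1/2}X\sim\sigma_n$. Index directions by $\omega=\Lambda^{1/2}\theta/m_\theta\in\mathbb S^{d-1}$, and let $\nu$ be the image of the measure $d\,m_\theta^2\,\mathrm d\mathcal U(\theta)$. The density of $\nu$ with respect to $\mathcal U$ is bounded above and below. Put $u_\omega=S_\theta-\mathrm{Id}$, $Z_\omega=Z_\theta$ and $D_\omega=D_1(\theta)$. Then $\omega\cdot X=Z_\omega+u_\omega(Z_\omega)$, and the assumptions become

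$$
\epsilon^2:=\int\|u_\omega\|^2\,\mathrm d\nu\to0,\qquad\int D_\omega\,\mathrm d\nu\le C\epsilon^2,\qquad V:=\int\omega\,u_\omega(Z_\omega)\,\mathrm d\nu=o(\epsilon)\ \text{ in }L^2. \tag{8}
$$

Indeed, $\epsilon^2=2\mathscr F(\sigma_n)$, and $V$ is $\Lambda^{1/2}\nabla\mathscr F(\sigma_n)$ evaluated at $\Lambda^{1/2}X$.

The moment $\mathrm E|X|^2$ is bounded. The norm $\|u_\omega\|$ is the $W_2$ distance from the law of $\omega\cdot X$ to $\mathcal N(0,1)$, so it is uniformly Lipschitz in $\omega$. Integrating over a cap around its maximum gives

$$
\bar u:=\max_\omega\|u_\omega\|\le C\epsilon^{2/(d+1)}. \tag{9}
$$

By the Cramér–Wold theorem and convergence of second moments, we may couple the variables so that $X\to G\sim\mathcal N(0,\mathbf I_d)$ in $L^2$.

Let $z\ge1$. If $|x|>2z$, then $\nu\{\omega:\omega\cdot x>7z/4\}\ge c$. Also $\Pr(\omega\cdot X>7z/4)\le\bar\Phi(3z/2)+16\|u_\omega\|^2$. Integrating in $\omega$ gives

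$$
\Pr(|X|>2z)\le C(e^{-z^2}+\epsilon^2). \tag{10}
$$

Define $L>0$ by $e^{-L^2/2}=\epsilon^2$.

**Claim 1.** *Fix $\eta\in(0,1/6)$. For large $n$, $|u_\omega(z)|\le4\eta(1+|z|)$ for all $\omega$ and all $|z|\le(1-\eta)L$.*

Given $\omega$, choose $\omega'$ with $|\omega-\omega'|\le\eta$ and $\|u_{\omega'}\|^2\le C_\eta\epsilon^2$. By (10) and Markov's inequality, for $z\ge1$,

$$
\Pr(|\omega\cdot X-Z_{\omega'}|>3\eta z)\le C_\eta(e^{-z^2}+\epsilon^2).
$$

There is $R_\eta$ such that, for large $n$ and $R_\eta\le z\le(1-\eta)L$, the right side is less than $\bar\Phi(z)/2$. Enlarging $R_\eta$, we also have $\bar\Phi((1+\eta)z)\le\bar\Phi(z)/2$ and $\bar\Phi((1-\eta)z)\ge2\bar\Phi(z)$. Hence

$$
\Pr(\omega\cdot X>(1+4\eta)z)<\bar\Phi(z)<\Pr(\omega\cdot X>(1-4\eta)z),
$$

which gives $|u_\omega(z)|\le4\eta z$. Negative $z$ are treated in the same way. On $[-R_\eta,R_\eta]$, monotonicity of $\mathrm{Id}+u_\omega$ and (9) force $u_\omega\to0$ uniformly in $(\omega,z)$. This proves the claim.

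By monotonicity, Claim 1 implies for large $n$ that

$$
\operatorname{sign}(z)\,(z+u_\omega(z))\ge\min(|z|,L)-6\eta L\qquad\text{for all }\omega,z. \tag{11}
$$

**Claim 2.** *For each $\delta\in(0,1)$, $\int\mathrm E\big[u_\omega(Z)^2;\ |u_\omega(Z)|>\delta(1+|Z|)\big]\,\mathrm d\nu=o(\epsilon^2)$.*

We first bound the distant mass. Let $\hat Z_\omega$ be $Z_\omega$ clipped to $[-L,L]$. Then $\mathrm E(Z_\omega-\hat Z_\omega)^2\le4\varphi(L)/L^3=o(\epsilon^2)$. So $\hat V=\int\omega\,(\omega\cdot X-\hat Z_\omega)\,\mathrm d\nu$ is also $o(\epsilon)$ in $L^2$. By (11), $|\hat Z_\omega|\le\min(L,|\omega\cdot X|+6\eta L)$, and therefore

$$
X\cdot\hat V\ge\int|\omega\cdot X|\big((|\omega\cdot X|-L)_+-6\eta L\big)\,\mathrm d\nu .
$$

On $\{|X|>(1+\delta/2)L\}$ the right side is at least $(c_\delta-C\eta)|X|^2$. Choose $\eta\le\delta/20$ with $C\eta\le c_\delta/2$. Then $|X|\le2|\hat V|/c_\delta$ on this event, so

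$$
\mathrm E\big[|X|^2;\ |X|>(1+\delta/2)L\big]=o(\epsilon^2). \tag{12}
$$

Now write $u=u_\omega(Z_\omega)$ and suppose $|u|>\delta(1+|Z_\omega|)$. Claim 1 forces $|Z_\omega|>(1-\eta)L$. Assume $Z_\omega>0$, the other case being symmetric.

- If $u>0$, then $u\le\omega\cdot X\le|X|$ and $|X|>(1+\delta)(1-\eta)L\ge(1+\delta/2)L$. So (12) applies.
- If $u<0$, then (11) gives $(1-6\eta)L\le Z_\omega+u<(1-\delta)Z_\omega$. Hence $|u|\le Z_\omega$ and $Z_\omega>(1+\delta/2)L$. This case contributes at most $C\,\mathrm E[Z^2;Z>(1+\delta/2)L]=o(\epsilon^2)$.

This proves the claim.

Let $h_j$ be the monic Hermite polynomials, and let $\mathsf P_N$ be the orthogonal projection of $L^2(\varphi)$ onto degrees less than $N$.

**Claim 3.** $\limsup_n\epsilon^{-2}\int\|u_\omega-\mathsf P_Nu_\omega\|^2\,\mathrm d\nu\le C/\sqrt N$, *with $C$ independent of $N$.*

Omit the index $\omega$ and write $u=a+b$, where $a(z)=u(0)+\int_0^z\min(u',1)$. The function $b$ is nondecreasing, vanishes at $0$, and has $\mathrm db=(u'-1)_+\mathrm dz+\mathrm dS^s$. For $x>-1$ we have $x-\log(1+x)\ge c\,(\min(x,1)^2+(x-1)_+)$. Together with Fubini's theorem and $\bar\Phi(|z|)\le C\varphi(z)$, this gives

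$$
\|a'\|^2\le CD_\omega,\qquad\mathrm E[(1+|Z|)|b(Z)|]\le C\int\varphi\,\mathrm db\le CD_\omega. \tag{13}
$$

Let $\tilde a=a-\mathrm Ea(Z)$. The Gaussian Poincaré inequality gives $\|\tilde a\|\le\|a'\|$. The nondecreasing function $u-\tilde a$ equals $\mathrm Ea(Z)$ at $0$, so $|\mathrm Ea(Z)|\le\sqrt2\|u-\tilde a\|$. It follows that $\int\|b\|^2\,\mathrm d\nu\le C\epsilon^2$.

Now decompose

$$
\|u-\mathsf P_Nu\|^2=\langle u,a-\mathsf P_Na\rangle+\langle u,b\rangle-\langle\mathsf P_Nu,b\rangle,
$$

and integrate each term against $\nu$.

- The first is at most $C\epsilon^2/\sqrt N$, since $\|a-\mathsf P_Na\|^2\le\|a'\|^2/N$.
- For the second, split according to whether $|u|\le\delta(1+|Z|)$. By (13), Claim 2 and Cauchy–Schwarz, it is at most $C\delta\epsilon^2+o(\epsilon^2)$ for every $\delta$.
- For the third, use $|\mathsf P_Nu|\le\|u\|k_N$, where $k_N^2=\sum_{j<N}h_j^2/j!$. Splitting at $k_N=R$ bounds it by $C\epsilon^2(R\bar u+\|k_N\mathbf 1_{k_N>R}\|)$. Let $n\to\infty$ and then $R\to\infty$.

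The last two terms are thus $o(\epsilon^2)$, which proves the claim.

Let $\mathcal Q_j$ be the space of restrictions to the sphere of homogeneous polynomials of degree $j$.

**Claim 4.** *For each $j\ge0$, the function $\omega\mapsto\langle u_\omega,h_j\rangle$ is within $o(\epsilon)$ of $\mathcal Q_{j+1}$ in $L^2(\nu)$.*

Let $p(\omega)=\mathrm E[h_{j+1}(\omega\cdot X);\,|X|\le2L]/(j+1)$. Since $h_{j+1}$ has the parity of $j+1$ and $|\omega|=1$, we have $p\in\mathcal Q_{j+1}$. By (10), the event $\{|X|\le2L,\ |Z_\omega|\le2L\}$ fails with probability at most $C\epsilon^2$. On this event, Taylor's formula gives

$$
|h_{j+1}(\omega\cdot X)-h_{j+1}(Z_\omega)-(j+1)h_j(Z_\omega)u_\omega(Z_\omega)|\le C_jL^ju_\omega(Z_\omega)^2 .
$$

Use $\mathrm Eh_{j+1}(Z)=0$, and Hölder's inequality on the complementary event, to get

$$
|p(\omega)-\langle u_\omega,h_j\rangle|\le C_j\epsilon^{3/2}+C_j(\epsilon^{1/2}+L^j\bar u)\|u_\omega\|.
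$$

By (9), $L^j\bar u\to0$, which proves the claim.

**Conclusion.** Each $\mathcal Q_{j+1}$ is finite-dimensional. By Claim 4, along a subsequence, $\langle u_\omega,h_j\rangle/\epsilon\to q_j(\omega)$ in $L^2(\nu)$ for every $j$, with $q_j\in\mathcal Q_{j+1}$. By Claim 3,

$$
u_\omega(z)/\epsilon\to U(\omega,z)=\sum_jq_j(\omega)h_j(z)/j!\quad\text{strongly in }L^2(\nu\otimes\varphi).
$$

In particular, $U$ has norm $1$.

By (F3) and dominated convergence, $V/\epsilon\to\int\omega\,U(\omega,\omega\cdot G)\,\mathrm d\nu$ in $L^2$. This limit vanishes by (8). Pair it with $y\exp(y\cdot G-|y|^2/2)$ for $y\in\mathbb R^d$:

$$
\sum_j\frac1{j!}\int q_j(\omega)\,(\omega\cdot y)^{j+1}\,\mathrm d\nu=0 .
$$

Each homogeneous term in $y$ must vanish. The functions $(\omega\cdot y)^{j+1}$ span $\mathcal Q_{j+1}$, so every $q_j$ is zero. Hence $U=0$, a contradiction. This proves (i). ∎

### B.2 Critical points

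**Lemma 3.** *Let $\sigma$ have a finite second moment and absolutely continuous projections for a.e. $\theta$. Suppose $\sigma$ gives no mass to any Lipschitz graph over a hyperplane. If $\overline T_\sigma=\mathrm{Id}$ holds $\sigma$-a.e., then $\sigma=\mu$.*

*Proof.* By Fubini's theorem, there is a set $E$ of full $\sigma$-measure such that, for $x\in E$, the integral defining $\overline T_\sigma(x)$ converges absolutely to $x$, and $t_\theta$ is differentiable at $\theta\cdot x$ for a.e. $\theta$. For $x,x'\in E$,

$$
|x'-x|^2=d\int\theta\cdot(x'-x)\,\big(t_\theta(\theta\cdot x')-t_\theta(\theta\cdot x)\big)\,\mathrm d\mathcal U,
$$

and the integrand is nonnegative. Suppose $x'\to x$ in $E$ with $(x'-x)/|x'-x|\to\pm v$. Fatou's lemma gives

$$
d\int(\theta\cdot v)^2\,t_\theta'(\theta\cdot x)\,\mathrm d\mathcal U\le1. \tag{14}
$$

A standard cone argument (see Mattila, 1995, Chapter 15) shows that, for $\sigma$-a.e. $x$, every unit vector $v$ arises in this way. Indeed, suppose some direction is missing at $x$. Then there are $v$ in a fixed countable dense set and a rational $r\in(0,1)$ such that $|v\cdot(x'-x)|\le(1-r)|x'-x|$ for all $x'\in E\cap B(x,r)$. For fixed $(v,r)$, the points with this property inside a ball of diameter less than $r$ lie on a Lipschitz graph over $v^\perp$. So the exceptional points are covered by countably many null sets.

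Apply (14) to the eigenvectors of $\Lambda$, weight by the eigenvalues, and integrate in $x$. By (F2) and $\operatorname{Tr}\Lambda=d\int m_\theta^2\,\mathrm d\mathcal U$,

$$
\int m_\theta^2\,\mathrm E[1/S_\theta'(Z)]\,\mathrm d\mathcal U\le\int m_\theta^2\,\mathrm d\mathcal U .
$$

Recall $\ell_\theta=\mathrm E[ZS_\theta(Z)]$. Since $1/s\ge2-s$, (F1) gives $\int m_\theta^2\ell_\theta\,\mathrm d\mathcal U\ge\int m_\theta^2\,\mathrm d\mathcal U$. Next, the identity $\mathrm E|X|^2=\mathrm E[X\cdot\overline T_\sigma(X)]$ reads $\int m_\theta^2\,\mathrm ES_\theta(Z)^2\,\mathrm d\mathcal U=\int m_\theta^2\ell_\theta\,\mathrm d\mathcal U$. Therefore

$$
\int w\,\mathrm d\mathcal U=\int m_\theta^2\big(\mathrm ES_\theta(Z)^2-2\ell_\theta+1\big)\,\mathrm d\mathcal U\le0,
$$

and $\sigma=\mu$. ∎

### B.3 Away from the target

If (ii) or (iii) fails, there are $\sigma_n$ with

$$
\mathscr D_{\bar\gamma_n}(\sigma_n)+n\|\nabla\mathscr F(\sigma_n)\|_{\sigma_n}^2<K\mathscr F(\sigma_n).
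$$

For (ii) we have $\bar\gamma_n=1$ and $\mathscr H(\sigma_n)\le R$. For (iii) we have $\bar\gamma_n=1/n$. Since $\mathscr D_{\bar\gamma_n}\ge\mathscr D_1$, part (i) gives $\mathscr F(\sigma_n)>\varepsilon$ for large $n$.

Let $X_n\sim\sigma_n$. The vectors $\overline T_{\sigma_n}(X_n)=d\int m_\theta Z^{(n)}_\theta\,\theta\,\mathrm d\mathcal U$ are bounded in $L^4$. Moreover,

$$
\mathrm E|X_n-\overline T_{\sigma_n}(X_n)|^2\le\frac Kn\mathscr F(\sigma_n)\le\frac Kn\big(\mathrm E|X_n|^2+\operatorname{Tr}\Lambda\big).
$$

Hence $\mathscr F(\sigma_n)$ is bounded, $X_n-\overline T_{\sigma_n}(X_n)\to0$ in $L^2$, and $|X_n|^2$ is uniformly integrable. Along a subsequence, $\sigma_n\to\sigma$ in $W_2$, with $\mathscr F(\sigma)\ge\varepsilon$.

If a.e. projection of $\sigma$ is absolutely continuous, then (F3) and dominated convergence give $\overline T_\sigma=\mathrm{Id}$ $\sigma$-a.e. To reach a contradiction, it therefore suffices to check the two regularity hypotheses of Lemma 3.

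**Case (ii).** By lower semicontinuity, $\mathscr H(\sigma)\le R$. So $\sigma$ is absolutely continuous, and both hypotheses hold.

**Case (iii).** We use the Goffman–Serrin theorem (Ambrosio et al., 2000, Theorem 2.34). Let $c\ge0$ be convex and lower semicontinuous on $[0,\infty)$, with $c(s)/s\to1$ at infinity. Then $\int c(S')\varphi\,\mathrm dz+\int\varphi\,\mathrm dS^s$ is lower semicontinuous under local weak convergence of the nonnegative measure $\mathrm dS$.

The monotone functions $S^{(n)}_\theta$ converge to $S_\theta$ in $L^2(\varphi)$, so the theorem applies with $c=c_\gamma$. Fatou's lemma and monotonicity in $\gamma$ give

$$
\mathscr D_\gamma(\sigma)\le\liminf_n\mathscr D_{1/n}(\sigma_n)\le C\qquad\text{for every }\gamma\in(0,1].
$$

Letting $\gamma\downarrow0$ yields $\int\mathrm E[1/S'_\theta(Z)]\,\mathrm d\mathcal U<\infty$. By (F2), a.e. projection has a density $\rho_\theta$, and $\int\|\rho_\theta\|_{L^2(\mathbb R)}^2\,\mathrm d\mathcal U<\infty$.

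We finish with the classical link between projections and Riesz energy (see Mattila, 1995, Chapter 9). Let $X,X'$ be independent with law $\sigma$. Then $\Pr(|\theta\cdot(X-X')|\le r)\le2r\|\rho_\theta\|^2_{L^2(\mathbb R)}$. In the plane, $(2r)^{-1}\mathcal U\{|\theta\cdot x|\le r\}\to1/(\pi|x|)$ as $r\to0$. Fatou's lemma gives $\mathrm E|X-X'|^{-1}<\infty$, and hence

$$
\Pr(|X-X'|\le r)=o(r).
$$

A bounded piece of a planar Lipschitz graph splits into at most $C/r$ sets of diameter at most $r$. If it had mass $p>0$, Cauchy–Schwarz would give $\Pr(|X-X'|\le r)\ge p^2r/C$. So Lipschitz graphs are $\sigma$-null.

In both cases Lemma 3 gives $\sigma=\mu$, contradicting $\mathscr F(\sigma)\ge\varepsilon$. ∎

## Appendix C. Proofs of the Main Results

### C.1 Proof of Proposition 4

The vector $v_d$ would be uniform if the angles had densities proportional to $|\cos\phi_j|^{j-2}$. Those densities are bounded above and ours are bounded below. So the law of $\theta_d=v_d$ dominates a positive multiple of $\mathcal U$, which gives $\mathscr F_\Pi\ge c\mathscr F$.

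The law of $\phi_j$ is invariant under a shift by $\pi/2$, so $\theta_{j-1}$ has the law of $v_j$. In view of (3), it remains to prove, for $2\le j\le d$,

$$
\mathbb E[\Lambda^{-1}v_j\cdot\nabla w(v_j)]\ge\lambda_{\max}^{-1}\,\mathbb Ew(v_j). \tag{15}
$$

Write $x=v_j$ in the eigenbasis. On each open orthant of $\mathbb S^{j-1}$, use the coordinates

$$
s_i=\log|x_i|-\tfrac12\log(x_1^2+\dots+x_{i-1}^2)=\log|\tan\phi_i|,\qquad2\le i\le j .
$$

Conditionally on the orthant, they are independent with density proportional to $(\cosh s)^{-\beta}$. In these coordinates, the tangent field $\Lambda^{-1}x-(x\cdot\Lambda^{-1}x)x$ has components

$$
b_i=e_i\cdot\Lambda^{-1}e_i-v_{i-1}\cdot\Lambda^{-1}v_{i-1}.
$$

Each $b_i$ is a function of $s_2,\dots,s_{i-1}$ only, and $|b_i|\le1/\lambda_{\min}$. Euler's identity and integration by parts in each $s_i$ give

$$
\mathbb E[\Lambda^{-1}x\cdot\nabla w(x)]=\mathbb E\Big[\Big(2\,x\cdot\Lambda^{-1}x+\beta\sum_ib_i\tanh s_i\Big)w(x)\Big].
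$$

There are no boundary terms because $w$ is bounded on the sphere. The factor multiplying $w(x)$ is at least $2/\lambda_{\max}-\beta d/\lambda_{\min}=1/\lambda_{\max}$. This proves (15). ∎

### C.2 Proof of Theorem 1

By Lemma 1, (4) and (6), the loss and the entropy have finite expectation at every step. Put $K_\Lambda=1+\operatorname{Tr}\Lambda^{-1}+1/\lambda_{\min}$. For Haar bases, (4) implies

$$
\mathbb E[\mathscr H(\sigma_{k+1})\mid\mathcal A_k]\le\mathscr H(\sigma_k)-\gamma_k\mathscr F(\sigma_k)+\gamma_k\big(K_\Lambda\mathscr F(\sigma_k)-\mathscr D_{\gamma_k}(\sigma_k)\big). \tag{16}
$$

In case (a), take $\bar\gamma$ and $B$ from Proposition 3(iii) with $K=K_\Lambda$, and set $\mathscr V=\mathscr H+B\mathscr F$. When $\gamma_k\le\bar\gamma$, the last term of (16) is at most $\gamma_kB\|\nabla\mathscr F(\sigma_k)\|_{\sigma_k}^2$. Adding $B$ times the inequality of Lemma 1 cancels it:

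$$
\mathbb E[\mathscr V(\sigma_{k+1})\mid\mathcal A_k]\le\mathscr V(\sigma_k)-\gamma_k(1-B\gamma_k)\mathscr F(\sigma_k).
$$

In cases (b) and (c), take $\mathscr V=\mathscr H$ and use (4) and (6) respectively.

Since $\gamma_k\to0$, in all three cases there is $c>0$ such that, for large $k$,

$$
\mathbb E\mathscr V(\sigma_{k+1})\le\mathbb E\mathscr V(\sigma_k)-c\,\gamma_k\mathbb E\mathscr F_\Pi(\sigma_k).
$$

As $\mathscr V\ge0$, summation gives $\sum_k\gamma_k\mathbb E\mathscr F_\Pi(\sigma_k)<\infty$. Lemma 2 and $\mathscr F\le C\mathscr F_\Pi$ give the rates. ∎

The summability argument used only $\gamma_k\to0$. It also applies to any sufficiently small constant step.

### C.3 Proof of Theorem 2

Let $\varepsilon_\Lambda$ be the threshold of Proposition 3(i) for $K=K_\Lambda$. By Lemma 1 and Robbins–Siegmund, almost surely $\mathscr F(\sigma_k)$ has a limit $F_\infty$ and $\sum_k\gamma_k\|\nabla\mathscr F(\sigma_k)\|^2_{\sigma_k}<\infty$.

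Put $\Delta_k=(K_\Lambda\mathscr F(\sigma_k)-\mathscr D_1(\sigma_k))_+$. Outside event (ii), either $F_\infty<\varepsilon_\Lambda$ or $\sup_k\mathscr H(\sigma_k)<\infty$. Part (i) or part (ii) of Proposition 3 then gives $\Delta_k\le B\|\nabla\mathscr F(\sigma_k)\|^2_{\sigma_k}$ for large $k$, with a finite and possibly random $B$. So $\sum\gamma_k\Delta_k<\infty$.

The last term of (16) is at most $\gamma_k\Delta_k$. By Robbins–Siegmund, almost surely outside event (ii), $\mathscr H(\sigma_k)$ converges and $\sum\gamma_k\mathscr F(\sigma_k)<\infty$. Lemma 2(ii) then shows that event (i) occurs. The two events are clearly disjoint.

Lemma 1, Fatou's lemma and Markov's inequality give

$$
\mathbb P(F_\infty\ge\varepsilon_\Lambda\mid\mathcal A_k)\le\Theta\,\mathscr F(\sigma_k)/\varepsilon_\Lambda. \tag{17}
$$

Taking $k=0$ gives the stated lower bound on the probability of (i).

To prove positivity, run the scheme with the same steps and the law $\Pi_\Lambda$. Proposition 4 gives $\sum\gamma_k\mathbb E\mathscr F(\sigma_k)<\infty$. Since $\Gamma_k\to\infty$, some $k$ and some bases $P_1,\dots,P_k$ achieve $\mathscr F(\sigma_k)<\varepsilon_\Lambda/(2\Theta)$. By (F3) and induction, $\sigma_k$ depends continuously on these bases in $W_2$. The strict inequality therefore holds on a nonempty open subset of $O(d)^k$, which has positive Haar measure. On that subset, (17) shows that event (i) has conditional probability at least $1/2$. ∎

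### C.4 Proof of Proposition 2

**Upper bounds in (i).** For $\Lambda=\mathbf I_d$ we have $\delta_\Lambda=2$. Summing (4) gives $\sum\gamma_k\mathbb E\mathscr F(\sigma_k)\le\mathscr H(\sigma_0)$. By Lemma 1, $\mathbb E\mathscr F(\sigma_k)\le\Theta\,\mathbb E\mathscr F(\sigma_j)$ for $j\le k$. Averaging with weights $\gamma_j$ gives the last-iterate bound.

**Part (ii).** Let $f(\theta)=w(\theta)/|\theta|$. For a unit vector $\theta$, (3) with $r=1$ and $\gamma\le1$ gives

$$
\mathscr H(\sigma')-\mathscr H(\sigma)\le-\frac\gamma2\big(\Lambda^{-1}\theta\cdot\nabla w-(\theta\cdot\Lambda^{-1}\theta)w\big)=-\frac\gamma2\,\Lambda^{-1}\theta\cdot\nabla f(\theta).
$$

The function $\Lambda^{-1}\theta\cdot\nabla f(\theta)$ is $1$-homogeneous. Hence

$$
\int\Lambda^{-1}\theta\cdot\nabla f\,\mathrm d\xi_\Lambda=-\frac1{\mathcal Z}\int\!\!\int_0^\infty\frac{\mathrm d}{\mathrm d\tau}f(\theta(\tau))\,\mathrm d\tau\,\mathrm d\mathcal U=\frac{SW_2^2(\sigma,\mu)}{\mathcal Z}.
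$$

Sum over the iterations and use $\mathcal Z\le\lambda_{\max}$.

**Lower bound in (i): linearization.** Let $G\sim\mu=\mathcal N(0,\mathbf I_d)$. On vector fields in $L^2(\mu)$, consider the orthogonal projections

$$
Q_P\zeta=\sum_i\theta_i\,\mathrm E[\theta_i\cdot\zeta(G)\mid\theta_i\cdot G],
$$

and their mean $Q=\mathbb EQ_P$. Suppose $X^\epsilon=G+\epsilon\zeta^\epsilon(G)$ is absolutely continuous and $\zeta^\epsilon\to\zeta$ in $L^2(\mu)$. For a unit vector $\theta$, put $\bar\zeta(z)=\mathrm E[\theta\cdot\zeta(G)\mid\theta\cdot G=z]$. We claim that

$$
(S^\epsilon_\theta-\mathrm{Id})/\epsilon\to\bar\zeta\quad\text{in }L^2(\varphi).
$$

Both sides are $1$-Lipschitz functions of the vector field, so it suffices to treat $\zeta^\epsilon=\zeta\in C_c^\infty$. In that case $X^\epsilon$ has density $\mu-\epsilon\operatorname{div}(\mu\zeta)+O(\epsilon^2)$, equal to $\mu$ outside a fixed ball. The distribution function of $\theta\cdot X^\epsilon$ is thus $\Phi-\epsilon\varphi\bar\zeta+O(\epsilon^2)$, equal to $\Phi$ outside a fixed interval. Inverting it proves the claim. By (F3), it follows that $g_P(X^\epsilon)/\epsilon\to Q_P\zeta$ in $L^2$.

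Start the scheme from $G+\epsilon\zeta(G)$ with $\zeta\in C_c^\infty$. By induction, the particle at step $k$ is $G+\epsilon\zeta_k+o(\epsilon)$ in $L^2$, where $\zeta_0=\zeta$ and $\zeta_{j+1}=(\mathrm{Id}-\gamma_jQ_{P_{j+1}})\zeta_j$. Fatou's lemma and Jensen's inequality give

$$
\liminf_{\epsilon\to0}\frac{\mathbb E\mathscr F(\sigma_k)}{\epsilon^2}\ge\frac12\langle\mathbb E\zeta_k,Q\,\mathbb E\zeta_k\rangle_\mu,\qquad\mathbb E\zeta_k=\prod_{j<k}(\mathrm{Id}-\gamma_jQ)\,\zeta .
$$

The density expansion also gives $\mathscr H(\sigma_0)=\frac{\epsilon^2}2\|x\cdot\zeta-\operatorname{div}\zeta\|_\mu^2+O(\epsilon^3)$.

**Lower bound in (i): a slow mode.** Let $p(x)=\operatorname{Re}(x_1+ix_2)^n$. This polynomial is harmonic, with $x\cdot\nabla p=np$ and $\|\nabla p\|_\mu^2=n\|p\|_\mu^2$. The Hermite generating function gives

$$
\mathrm E[\theta\cdot\nabla p(G)\mid\theta\cdot G]=n\,p(\theta)\,h_{n-1}(\theta\cdot G).
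$$

So $Q\nabla p=d\,\nabla\int p(\theta)h_n(\theta\cdot x)\,\mathrm d\mathcal U$. By Wick's formula, $\mathrm E[p(G)(G\cdot x)^l]$ is $0$ for $l<n$ and $n!\,p(x)$ for $l=n$. Therefore

$$
Q\nabla p=\kappa_n\nabla p,\qquad\kappa_n=\frac{d\cdot n!}{d(d+2)\cdots(d+2n-2)} .
$$

Take $\zeta=\chi(\cdot/R)\nabla p$ with a smooth cutoff $\chi$, and let $R\to\infty$. The supremum in Proposition 2(i) is then at least

$$
\frac{\kappa_n}n\prod_{j<k}(1-\gamma_j\kappa_n)^2 .
$$

We have $\kappa_1=1$ and $\kappa_{n+1}/\kappa_n=(n+1)/(d+2n)\in[2/(d+2),1/2]$. Choose the smallest $n$ with $\kappa_n\le1/(2\Gamma_k)$. Then $\kappa_n\ge1/((d+2)\Gamma_k)$ and $n\le\log_2(8\Gamma_k)$, and the product is at least $1/4$. This gives the lower bound. ∎
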